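\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,a4wide}
\usepackage[bookmarks=false]{hyperref}

\newcommand{\DD}{\mathcal D}
\newcommand{\FF}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\PP}{\mathcal P_{r,b}}
\newcommand{\EE}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\la}{\lambda}
\newcommand{\fp}{f_\rho}
\newcommand{\fz}{f_{\mathbf z,\la}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
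\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Exact minimax rates for $\ell^1$-regularized statistical inverse learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $\ell^1$-regularized reconstruction of a sequence from noisy random point evaluations of its image under a Lipschitz operator with values in a vector-valued reproducing kernel Hilbert space. For a variational source condition of order $r\in(0,\frac12)$ and an effective dimension exponent $b\in(0,1)$, Abhishake, Bubba, Helin and Ratti gave the rate $n^{-r/(1+b-br)}$ and stated that it is minimax optimal. We show that it is not, and we determine the optimal rates.

Under the hypotheses of their upper bound, the same estimator with a smaller regularization parameter converges at the rate $n^{-r/(1+b-2br)}$. Under their additional weighted bi-Lipschitz hypothesis, the optimal rate is $n^{-r(1+b)/(1+2b-2br)}$. Both rates are matched up to constants by minimax lower bounds, and both can be reached without knowing $r$.

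The second rate is always attained by a discretized $\ell^1$ estimator. Without discretization, it is attained for linear operators, and for nonlinear ones when $r>r_c(b)=b(2b^2-1)/(2-2b^2+2b^3)$. This threshold is sharp: below it, there is an operator for which every choice of the regularization parameter loses a power of $n$.
\end{abstract}

\section{Introduction}

In an inverse problem, the quantity of interest is seen only through a forward operator. Statistical inverse learning treats the case in which the output of that operator is measured at random points and with random errors. The data $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ are independent, have a common law $\rho$, and satisfy
\[
y_i=A(\fp)(x_i)+\varepsilon_i,\qquad i=1,\dots,n.
\]
Here $A$ is a known, possibly nonlinear map from a set $\DD\subset\ell^1$ to a Hilbert space $\HH$ of functions. When $\fp$ is close to sparse, it is natural to estimate it by minimizing
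\begin{equation}\label{eq:J}
J_\la(f):=\frac1n\sum_{i=1}^n\norm{A(f)(x_i)-y_i}_\YY^2+\la\norm f_1 .
\end{equation}

Abhishake, Bubba, Helin and Ratti \cite{ABHR} analyzed this estimator under a variational source condition of order $r$ and the bound $\mathcal N(\tau)\lesssim\tau^{-b}$ on the effective dimension. Their main result is the $\ell^1$ rate $n^{-r/(1+b-br)}$ \cite[Corollary~4.5]{ABHR}, together with the statement that this rate is minimax optimal when $A$ is also bi-Lipschitz on a weighted $\ell^2$ space \cite[Corollary~5.8]{ABHR}.

That analysis can be sharpened in two places. First, it evaluates $\mathcal N$ at the regularization parameter. This suits a quadratic penalty, but for the $\ell^1$ penalty the two scales differ. Second, it controls the noise over a whole ball of $\HH$, whereas a bi-Lipschitz operator maps an $\ell^1$ ball to a set of much smaller metric entropy.

\medskip
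Our contributions, for $0<r<\frac12$ and $0<b<1$, are the following.
\begin{enumerate}[(i)]
\item Without the bi-Lipschitz property, we prove the rate $n^{-r/(1+b-2br)}$, with probability $1-e^{-n^c}$ and in all moments (Corollary~\ref{cor:rates}). We construct operators for which no estimator does better (Theorem~\ref{thm:lower}).
\item With the bi-Lipschitz property, we prove the faster rate $n^{-r(1+b)/(1+2b-2br)}$ and a matching lower bound. In general, this rate is attained by minimizing $J_\la$ over a discretization of $\DD$.
\item We show that the discretization can be omitted if $A$ is linear or if $r>r_c(b)$, where
\begin{equation}\label{eq:rc}
r_c(b):=\frac{b(2b^2-1)}{2(1-b^2+b^3)} .
\end{equation}
The latter always holds when $b\le1/\sqrt2$. For $r<r_c(b)$ the discretization cannot be omitted in general, and we find the worst-case rate of the undiscretized estimator up to logarithmic factors (Theorem~\ref{thm:failure}).
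\item We give a data-driven choice of $\la$ that attains the optimal $\ell^1$ rates without knowledge of $r$ and without logarithmic loss (Corollary~\ref{cor:adaptive}).
\end{enumerate}
Both new exponents are strictly larger than $r/(1+b-br)$, so the optimality statement of \cite{ABHR} cannot hold. Remark~\ref{rem:gap} locates the gap in its proof. The range $r\ge\frac12$ is simpler and is treated in Remark~\ref{rem:half}.

\subsection{Comparison with Existing Results}

\paragraph{Statistical Inverse Learning with Hilbert Penalties.}
Optimal rates in terms of the effective dimension are known for regression \cite{CDV}, for linear inverse problems \cite{BM} and for nonlinear ones \cite{RBM}. We use the variance computation from this theory, but at a scale that is not tied to $\la$.

\paragraph{General Convex Regularization.}
For linear operators and random design, rates in Bregman distances were obtained by Bubba et al.\ \cite{BBHR} and recently by Joseph and Rajan \cite{JR}. As far as we know, the bounds of \cite{ABHR} were the best available for the class studied here.

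\paragraph{Sparsity Regularization with Deterministic or White Noise.}
Variational source conditions for $\ell^1$ penalties were developed in \cite{BFH,HM,MH}, and the weighted bi-Lipschitz setting is that of Miller and Hohage \cite{MH}. For wavelet penalties under white noise, Hohage and Miller \cite{HM} obtained optimal or almost optimal rates by a method from \cite{WSH}. For diagonal operators under white noise, rates of the type in (ii) are classical \cite{Donoho}. These models have no sampling error, which is the cause of the threshold in (iii).

\paragraph{Sparse Statistical Estimation and Entropy.}
The closest technique is that of van de Geer and Lederer \cite{GL}, who treat the Lasso in a linear model with fixed design. They use entropy to bound the noise by a product of powers of the prediction norm and the $\ell^1$ norm, which permits a smaller regularization parameter. We take this idea from them, and the variance term in Theorem~\ref{thm:main} has the same form as theirs. Here it has to be carried out for nonlinear operators, in infinite dimensions and under random design. That least squares can be suboptimal on large classes was observed by Birg\'e and Massart \cite{BiMa}, and sieves are the classical remedy.

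\paragraph{Summary Comparison.}
Table~\ref{tab} collects the reconstruction rates.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\caption{Rates in $\ell^1$ for $0<r<\frac12$. Sharpness refers to the least favourable operator.}\label{tab}
\begin{tabular}{llll}
\hline
Reference & Setting & Rate & Sharpness\\
\hline
\cite{ABHR} & Lipschitz or bi-Lipschitz & $n^{-r/(1+b-br)}$ & not optimal\\
This work & Lipschitz & $n^{-r/(1+b-2br)}$ & minimax\\
This work & bi-Lipschitz & $n^{-r(1+b)/(1+2b-2br)}$ & minimax\\
This work & bi-Lipschitz, undiscretized, $r<r_c$ & $n^{-\frac{r(2+b-2b^2)}{2(1-r)(1+b-b^2)}}$ & for this estimator, up to logs\\
\hline
\end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:setting} states the assumptions. Upper bounds are proved in Section~\ref{sec:upper} and lower bounds in Section~\ref{sec:lower}. Sections~\ref{sec:examples} and~\ref{sec:discussion} contain examples and a discussion. The probabilistic tools are proved in the appendix.

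\paragraph{Notations.}
We write $\norm\cdot_1$ and $\norm\cdot_2$ for the norms of $\ell^1$ and $\ell^2$, $e_j$ for the unit sequences, and $\Pi_N$ for the projection onto the first $N$ coordinates. The positive constants $c,C$, and those implicit in $\asymp$, may change from line to line. They may depend on the constants in the assumptions, but never on $n$, $\la$ or $\rho$. The same holds for the threshold behind the words ``for large $n$''. Throughout, $n\ge3$ and
\[
s:=1-2r .
\]

\section{Problem Setting and Main Assumptions}\label{sec:setting}

The assumptions are those of \cite{ABHR}, except that the source condition may have any constant $R>0$ and the domain need not be closed.

\subsection{General Framework}

Let $\YY$ be a real separable Hilbert space, $\rho$ a probability measure on $\XX\times\YY$, and $\mu$ its marginal on $\XX$. For $g:\XX\to\YY$, put $\norm g_\mu^2:=\int\norm{g}_\YY^2\,d\mu$ and $\norm g_n^2:=\frac1n\sum_i\norm{g(x_i)}_\YY^2$.

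\begin{assumption}[True solution and noise]\label{ass:noise}
For some $\fp\in\DD$, the noise $\varepsilon:=y-A(\fp)(x)$ satisfies, almost surely,
\[
\EE[\varepsilon\mid x]=0,\qquad
\EE\Big[e^{\norm\varepsilon_\YY/M}-\frac{\norm\varepsilon_\YY}M-1\;\Big|\;x\Big]\le\frac{\Sigma^2}{2M^2}.
\]
\end{assumption}
In particular, $\EE[\norm\varepsilon_\YY^2\mid x]\le\Sigma^2$ and $\EE[e^{\norm\varepsilon_\YY/M}\mid x]\le C$.

\subsection{RKHS Structure and Effective Dimension}

\begin{assumption}[Kernel regularity]\label{ass:kernel}
$\HH$ is a separable Hilbert space of measurable functions $\XX\to\YY$, and $g(x)=K_x^*g$ for operators $K_x:\YY\to\HH$ with $\norm{K_x}_{HS}\le\kappa$.
\end{assumption}

Thus $\norm{g(x)}_\YY\le\kappa\norm g_\HH$. The covariance operator $T_\mu:=\int K_xK_x^*\,\mu(dx)$ is of trace class, and $\inner{T_\mu g,g}_\HH=\norm g_\mu^2$.

\begin{assumption}[Polynomial spectral decay]\label{ass:decay}
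For some $0<b<1$ and all $\tau>0$,
\[
\mathcal N(\tau):=\tr\big((T_\mu+\tau)^{-1}T_\mu\big)\le C_b\,\tau^{-b}.
\]
\end{assumption}
By comparison with an integral, this holds if the eigenvalues of $T_\mu$ are $O(j^{-1/b})$.

\subsection{Smoothness Assumptions}

\begin{assumption}[Lipschitz continuity]\label{ass:lip}
The set $\DD\subset\ell^1$ has nonempty interior, $A:\DD\to\HH$ is injective, and $\norm{A(f)-A(\tilde f)}_\HH\le L_A\norm{f-\tilde f}_1$ on $\DD$.
\end{assumption}

Let $\Delta(f,f_0):=\norm{f-f_0}_1-\norm f_1+\norm{f_0}_1$. As in \cite{BFH}, the triangle inequality in each coordinate gives
\begin{equation}\label{eq:Delta}
0\le\Delta(f,f_0)\le2\min\Big\{\norm{f_0}_1,\ \sum_{j\in\operatorname{supp}f_0}|(f-f_0)_j|\Big\}.
\end{equation}

\begin{assumption}[Variational source condition]\label{ass:vsc}
For some $0<r<\frac12$ and $R>0$,
\[
\Delta(f,\fp)\le R\,\norm{A(f)-A(\fp)}_\mu^{2r}\qquad\text{for all }f\in\DD .
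\]
\end{assumption}

Assumptions \ref{ass:noise}--\ref{ass:vsc} are in force throughout. The next one is used only where stated. For positive weights $w_j\to0$, which we order so that $w_1\ge w_2\ge\cdots$, let $\norm h_{w}^2:=\sum_jw_j^2h_j^2$.

\begin{assumption}[Weighted bi-Lipschitz property]\label{ass:bilip}
For all $f,\tilde f\in\DD$,
\[
\text{(i)}\ \ \norm{A(f)-A(\tilde f)}_\mu\le L\norm{f-\tilde f}_w,\qquad
\text{(ii)}\ \ \norm{f-\tilde f}_w\le L\norm{A(f)-A(\tilde f)}_\mu .
\]
\end{assumption}

For $1\le p\le2$, the interpolation norms of \cite{MH,ABHR} satisfy, by H\"older's inequality,
\begin{equation}\label{eq:interp}
\norm h_{(p)}^p:=\sum_jw_j^{2p-2}|h_j|^p\le\norm h_1^{2-p}\norm h_w^{2p-2}.
\end{equation}

Assumption~\ref{ass:bilip} prescribes no decay rate for the weights, but the other assumptions force one.

\begin{proposition}\label{prop:weights}
Under Assumption~\ref{ass:bilip}(ii), $w_k\le Ck^{-1/(2b)}$ for all $k$.
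\end{proposition}

\begin{proof}
Let $f_0$ be an interior point of $\DD$. The map $h\mapsto A(f_0+h)$ is Lipschitz near the origin of $\Pi_k\ell^1=\RR^k$. By Rademacher's theorem for Hilbert-valued maps \cite[Chapter~6]{BL}, it has a derivative $B:\RR^k\to\HH$ at some point. Passing to the limit in difference quotients gives $\norm{Be_j}_\HH\le L_A$ and $\norm{Bh}_\mu\ge L^{-1}w_k\norm h_2$.

Since $\norm B_{HS}^2\le kL_A^2$, there is a subspace $E$ of dimension at least $k/2$ on which $\norm{Bh}_\HH^2\le2L_A^2\norm h_2^2$. The space $BE$ has the same dimension, and on it $\norm g_\mu^2\ge\tau\norm g_\HH^2$ with $\tau:=w_k^2/(2L^2L_A^2)$. By the min-max principle, $T_\mu$ has at least $k/2$ eigenvalues of size at least $\tau$. Hence $k/4\le\mathcal N(\tau)\le C_b\tau^{-b}$.
\end{proof}

Under Assumption~\ref{ass:bilip}, we fix $a$ and $C_w$ such that
\[
w_j\le C_wj^{-a},\qquad a\ge\frac1{2b}.
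\]
By Proposition~\ref{prop:weights}, the choice $a=1/(2b)$ is always allowed.

\subsection{Class of Probability Measures and Estimators}

Given $\HH$, $\mu$, $A$ and the constants $M,\Sigma,R$, let $\PP$ be the set of all $\rho$ with marginal $\mu$ that satisfy Assumptions \ref{ass:noise} and~\ref{ass:vsc}.

Given $\FF\subset\DD$, we denote by $\fz$ any measurable choice of an element of $\FF$ with
\begin{equation}\label{eq:est}
J_\la(\fz)\le\inf_\FF J_\la+\frac1n .
\end{equation}
Such a choice exists because $\FF$ is separable and $J_\la$ is continuous. Exact minimizers are included. We take either $\FF=\DD$ or a set of the following kind.

\begin{definition}[Discretization]
Let $N:=\lceil n^{1/(1+a)}\rceil$. Partition $\RR^N$ into a grid of half-open cubes of side $1/(nN)$, and call their preimages under $\Pi_N$ \emph{cells}. A set $\FF\subset\DD$ is a \emph{discretization} if, for every cell $S$ that meets $\DD$, the set $\FF\cap S$ has $\ell^1$ diameter at most $1/n$ and
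\[
\inf_{f\in\FF\cap S}\norm f_1<\inf_{f\in\DD\cap S}\norm f_1+\frac1n .
\]
\end{definition}

One can always obtain a discretization by choosing one point of almost minimal norm in each $\DD\cap S$. If $\Pi_N\DD\subset\DD$, then $\FF=\Pi_N\DD$ is a discretization, so one simply minimizes \eqref{eq:J} over the first $N$ coordinates.

\section{Upper Convergence Rates}\label{sec:upper}

We treat four cases together.
\begin{center}
\begin{tabular}{clll}
\hline
Case & Additional hypotheses & $\FF$ & $\beta$\\
\hline
I & none & $\DD$ & $b$\\
II & Assumption~\ref{ass:bilip}, $A$ is the restriction of a linear map & $\DD$ & $1/(1+2a)$\\
III & Assumption~\ref{ass:bilip} & a discretization & $1/(1+2a)$\\
IV & Assumption~\ref{ass:bilip} & $\DD$ & $1/(1+2a)$\\
\hline
\end{tabular}
\end{center}
In Cases II--IV we have $\beta\le b/(1+b)<\frac12$ and $N\asymp n^{2\beta/(1+\beta)}$. Define
\[
\omega_n:=n^{-\frac1{1+\beta s}},\qquad
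\gamma:=1-\frac{\beta}{2(1-b+\beta)},\qquad
\zeta_n:=\begin{cases}n^{-1/(1+\beta)}&\text{in Cases I--III},\\ \max\{n^{-1/(1+\beta)},n^{-\gamma}\}&\text{in Case IV}.\end{cases}
\]
The errors and the noise functional are denoted by
\[
g_f:=A(f)-A(\fp),\quad P(f):=\norm{g_f}_\mu,\quad D(f):=\norm{f-\fp}_1,\quad
Z(g):=\frac1n\sum_{i=1}^n\inner{\varepsilon_i,g(x_i)}_\YY .
\]
Then $\norm{g_f}_\HH\le L_AD(f)$, $P(f)\le\kappa L_AD(f)$, and
\begin{equation}\label{eq:expand}
J_\la(f)-J_\la(\fp)=\norm{g_f}_n^2-2Z(g_f)+\la D(f)-\la\Delta(f,\fp).
\end{equation}

The first lemma provides a point of $\FF$ close to $\fp$, and a crude bound on the estimator.

\begin{lemma}\label{lem:pre}
There is a deterministic $f'\in\FF$ with $P(f')^2=o(\omega_n)$ and $D(f')=o(\omega_n^r)$, uniformly over $\PP$. Moreover, for large $n$ and all $\la\ge1/n$,
\begin{equation}\label{eq:crude}
D(\fz)\le Cn\Big(1+\frac1n\sum_i\norm{\varepsilon_i}_\YY^2\Big).
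\end{equation}
\end{lemma}

\begin{proof}
If $\FF=\DD$, take $f'=\fp$. In Case III, take $f'\in\FF$ in the cell of $\fp$ with $\norm{f'}_1\le\norm\fp_1+1/n$. Since $\norm{\Pi_N(f'-\fp)}_1\le1/n$, Assumptions \ref{ass:vsc} and~\ref{ass:bilip}(i) give
\[
D(f')\le\frac1n+RP(f')^{2r},\qquad P(f')\le L\Big(\frac{w_1}n+w_ND(f')\Big).
\]
Hence $P(f')\le C(n^{-1}+w_N^{1/s})$. As $\frac a{1+a}=\frac{1-\beta}{1+\beta}>\frac1{2(1+\beta)}$, we have $w_N^2\le Cn^{-1/(1+\beta)}$. Therefore $P(f')^2\le C(n^{-2}+n^{-1/(s+\beta s)})=o(\omega_n)$, and the bound on $D(f')$ follows.

For large $n$ we have $D(f')\le1$, so \eqref{eq:est} yields
\[
\la\big(\norm\fz_1-\norm\fp_1\big)\le2\kappa^2L_A^2+\frac2n\sum_i\norm{\varepsilon_i}_\YY^2+\la+\frac1n .
\]
Also $\Delta(f,\fp)\le R(\kappa L_AD(f))^{2r}\le\frac12D(f)+C$, because $2r<1$. This means that $D(f)\le2(\norm f_1-\norm\fp_1)+C$, and \eqref{eq:crude} follows.
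\end{proof}

The next lemma is the main estimate. For $u,d>0$, let
\[
\FF(u,d):=\big\{f\in\FF:\ P(f)\le u,\ D(f)\le\min\{d,n^2\}\big\}.
\]

\begin{lemma}\label{lem:noise}
In each of the four cases there is a constant $C_1$, independent of $r$ and $R$, such that
\[
\EE\sup_{f\in\FF(u,d)}|Z(g_f)|\le C_1\Big(\frac{u^{1-\beta}d^\beta}{\sqrt n}+\zeta_n\,d\log^{5/2}n+n^{-3/2}\Big).
\]
\end{lemma}

\begin{proof}
We may assume that $d\le n^2$ and $u\le\kappa L_Ad$. Case I is Proposition~\ref{prop:max}(i). Suppose from now on that Assumption~\ref{ass:bilip} holds.

\medskip\noindent{\bf Chaining.}
By Carl's theorem \cite{Carl}, the diagonal operator $(j^{-a}):\ell^1\to\ell^2$ has $k$-th entropy number of order $k^{-a-1/2}$. Thus, for every $t>0$, the unit ball of $\ell^1$ is covered by at most $\exp(Ct^{-2\beta})$ balls of radius $t$ in $\norm\cdot_w$.

Let $F\subset\FF(u,d)$ and $u_k:=2^{-k}u$. By the covering bound and Assumption~\ref{ass:bilip}(i), there are maps $\pi_k:F\to F$, $k\ge1$, with
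\[
\norm{g_f-g_{\pi_kf}}_\mu\le u_k,\qquad\log(2|\pi_kF|)\le C(d/u_k)^{2\beta}.
\]
Put $\pi_0f:=\fp$. The increments $g_{\pi_kf}-g_{\pi_{k-1}f}$ have $\mu$-norm at most $3u_k$ and $\HH$-norm at most $2L_Ad$. Given $\theta>0$, let $l\ge0$ be the first index with $u_l\le\theta d$. Applying Proposition~\ref{prop:max}(ii) at each level and summing two geometric series, we get
\begin{equation}\label{eq:chain}
\EE\sup_F|Z(g_{\pi_lf})|\le\frac C{\sqrt n}\sum_{k=1}^l\Big(\frac d{u_k}\Big)^\beta\Big(u_k+\frac{d\log^2n}{\sqrt n}\Big)
\le C\frac{u^{1-\beta}d^\beta}{\sqrt n}+C\theta^{-\beta}\frac{d\log^2n}n .
\end{equation}
It remains to treat the remainders $g_f-g_{\pi_lf}$. They have $\mu$-norm at most $\theta d$ and $\HH$-norm at most $2L_Ad$.

\medskip\noindent{\bf Case IV.}
Take $F=\FF(u,d)$. By Proposition~\ref{prop:max}(i), the remainders contribute at most $Cn^{-1/2}\theta^{1-b}d$. For $\theta=n^{-1/(2(1-b+\beta))}$, both $n^{-1/2}\theta^{1-b}$ and $\theta^{-\beta}/n$ equal $n^{-\gamma}$, which proves the claim.

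\medskip\noindent{\bf Case III.}
Let $F$ contain one point of $\FF(u,d)$ from each cell that meets this set. Then $|F|\le(2n^3N+2)^N$, so $\log(2|F|)\le CN\log n$. Every point of $\FF(u,d)$ is within $\ell^1$ distance $1/n$ of $F$. By Proposition~\ref{prop:max}(i), replacing $\FF(u,d)$ by $F$ therefore costs at most $Cn^{-3/2}$.

Take $\theta=n^{-1/2}$, so that $\theta^{-\beta}\le\sqrt N$. There are at most $|F|$ remainders, and by Proposition~\ref{prop:max}(ii) they contribute at most $C\sqrt N\,n^{-1}d\log^{5/2}n$. Since $\sqrt N/n\le C\zeta_n$, the claim follows from \eqref{eq:chain}.

\medskip\noindent{\bf Case II.}
As $\DD$ has an interior point, Assumptions \ref{ass:lip} and~\ref{ass:bilip} extend to all of $\ell^1$ by homogeneity. For $f\in\FF(u,d)$ and $h:=f-\fp$,
\[
|Z(g_f)|\le|Z(A\Pi_Nh)|+d\,\sup_{j>N}|Z(Ae_j)| .
\]
Here $\norm{A\Pi_Nh}_\mu\le L^2u$ and $\norm{\Pi_Nh}_1\le d$. The argument for Case III uses no property of the centre $\fp$. Applied with centre $0$ to the discretization $\Pi_N\ell^1$ of $\ell^1$, it bounds the first term.

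For the second term, $X_j:=\inner{\varepsilon,(Ae_j)(x)}_\YY$ is centred, and $\EE X_j^2+\EE X_j^4\le Cw_j^2$, because $\norm{Ae_j}_\mu\le Lw_j$ and $\norm{(Ae_j)(x)}_\YY\le\kappa L_A$. Using $a>\frac12$ and $n\le N^{1+a}$, we obtain
\[
\EE\sup_{j>N}Z(Ae_j)^4\le C\sum_{j>N}\Big(\frac{w_j^4}{n^2}+\frac{w_j^2}{n^3}\Big)
\le C\Big(\frac{N^{1-4a}}{n^2}+\frac{N^{1-2a}}{n^3}\Big)\le C\frac{N^2}{n^4}\le C\zeta_n^4. \qedhere
\]
\end{proof}

We combine the two lemmas into a bias--variance bound. Put
\[
V_n(\la):=(n\la^{2\beta})^{-\frac1{1-\beta}},\qquad\underline\la:=\zeta_n\log^3n,\qquad\la_*:=\omega_n^{1-r}.
\]
A direct computation gives $V_n(\la_*)=\la_*^{1/(1-r)}=\omega_n$.

\begin{theorem}\label{thm:main}
In each of Cases I--IV there is a constant $C_0$, independent of $r$ and $R$, with the following property. For large $n$, every $\rho\in\PP$ and every $\la\in[\underline\la,1]$, with probability at least $1-e^{-n^c}$,
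\[
\norm{A(\fz)-A(\fp)}_\mu^2+\la\norm{\fz-\fp}_1\le C_0\Big(V_n(\la)+(R\la)^{\frac1{1-r}}\Big).
\]
\end{theorem}

\begin{proof}
Choose $C_2\ge1$ with $C_1C_2^{-(1-\beta)/2}\le1/64$, and set $\delta^2:=C_2V_n(\la)+(R\la)^{1/(1-r)}$. We have
\begin{equation}\label{eq:delta}
\delta^2\ge c\,\omega_n,\qquad\delta^2/\la\ge c\,\omega_n^r,\qquad\delta^2\le C\la .
\end{equation}
The first two bounds come from the first term of $\delta^2$ if $\la\le\la_*$, and from the second term otherwise. The third holds because $n^{-1/(1+\beta)}\le\la\le1$. In particular, $n\delta^2$ and $n\la$ exceed a positive power of $n$.

\medskip\noindent{\bf Control of the noise.}
For $t=1,2,4,\dots$, let $F_t:=\FF(t\delta,t\delta^2/\la)$. Since $n^{-1/2}\la^{-\beta}=V_n(\la)^{(1-\beta)/2}$, Lemma~\ref{lem:noise} gives, for large $n$,
\[
\EE\sup_{F_t}|Z(g_f)|\le t\delta^2\Big(\frac1{64}+\frac{C_1}{\sqrt{\log n}}+\frac{C_1}{n^{3/2}\delta^2}\Big)\le\frac{t\delta^2}{32}.
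\]
By Proposition~\ref{prop:max}(iii), $\sup_{F_t}|Z(g_f)|\le t\delta^2/8$ outside an event of probability at most $e^{-cn\delta^2}+3e^{-cn\la/\log n}$.

Every $f\in\FF$ with $D(f)\le n^2$ lies in some $F_t$ with $t\le\max\{1,2P(f)/\delta,2\la D(f)/\delta^2\}\le Cn^3$. A union bound over these $O(\log n)$ values of $t$ shows that, with probability at least $1-e^{-n^c}$,
\begin{equation}\label{eq:noise}
2|Z(g_f)|\le\tfrac14\delta^2+\tfrac12\delta P(f)+\tfrac12\la D(f)\qquad\text{for all }f\in\FF\text{ with }D(f)\le n^2,
\end{equation}
and $2|Z(g_f)|\le\delta^2/4$ on $F_1$.

\medskip\noindent{\bf Control of the design.}
Let $\sqrt\tau:=\la/(8L_A\delta)$. Then $\tau\ge c\la$ by \eqref{eq:delta}. By Corollary~\ref{cor:norms}, with probability at least $1-e^{-n^c}$, all $f\in\DD$ satisfy
\begin{equation}\label{eq:design}
P(f)\le\sqrt2\norm{g_f}_n+\frac{\la D(f)}{8\delta},\qquad
\norm{g_f}_n^2\le\frac32P(f)^2+\frac{\la^2D(f)^2}{128\,\delta^2}.
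\end{equation}
Finally, $\max_i\norm{\varepsilon_i}_\YY\le n^{1/4}$ with probability at least $1-Cne^{-n^{1/4}/M}$, and then $D(\fz)\le n^2$ for large $n$ by \eqref{eq:crude}. We work on the intersection of these three events, decreasing $c$ if necessary.

\medskip\noindent{\bf The variational inequality.}
By \eqref{eq:delta}, the point $f'$ of Lemma~\ref{lem:pre} lies in $F_1$ for large $n$. Hence \eqref{eq:est}, \eqref{eq:expand} and \eqref{eq:design} give
\[
J_\la(\fz)-J_\la(\fp)\le J_\la(f')-J_\la(\fp)+\tfrac1n\le\big(\tfrac32+\tfrac1{128}+\tfrac14+1\big)\delta^2+\tfrac1n\le3\delta^2 .
\]
Write $P$, $D$ and $Q$ for $P(f)$, $D(f)$ and $\norm{g_f}_n$ at $f=\fz$. Since $R\la\le\delta^{2-2r}$ and $2r<1$, Assumption~\ref{ass:vsc} gives $\la\Delta(\fz,\fp)\le\delta^2(P/\delta)^{2r}\le\delta^2+\delta P$. We insert this and \eqref{eq:noise} into \eqref{eq:expand}, and then use \eqref{eq:design}:
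\[
Q^2+\tfrac12\la D\le5\delta^2+2\delta P\le5\delta^2+2\sqrt2\,\delta Q+\tfrac14\la D\le9\delta^2+\tfrac12Q^2+\tfrac14\la D .
\]
Thus $Q^2\le18\delta^2$ and $\la D\le36\delta^2$, and \eqref{eq:design} gives $P\le11\delta$. The theorem follows with $C_0=157\,C_2$.
\end{proof}

Since $\frac{1-r}{1+\beta s}<\frac1{1+\beta}$, we have $\la_*/\underline\la\to\infty$ in Cases I--III. In Case IV the same holds provided that
\begin{equation}\label{eq:super}
\frac{1-r}{1+\beta s}<\gamma .
\end{equation}
For $a=1/(2b)$ we have $\beta=\frac b{1+b}$ and $\gamma=\frac{2+b-2b^2}{2(1+b-b^2)}$. Clearing denominators then turns \eqref{eq:super} into $2b^3-b<2r(1-b^2+b^3)$, which is the condition $r>r_c(b)$.

\begin{corollary}[Upper rates]\label{cor:rates}
Consider Case I, II or III, or Case IV under \eqref{eq:super}, and let $\la=\la_*$. For large $n$ and every $\rho\in\PP$, with probability at least $1-e^{-n^c}$,
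\[
\norm{\fz-\fp}_1\le Cn^{-\frac r{1+\beta-2\beta r}},\qquad
\norm{A(\fz)-A(\fp)}_\mu^2\le Cn^{-\frac1{1+\beta-2\beta r}} .
\]
If Assumption~\ref{ass:bilip}(ii) holds, then also
\[
\norm{\fz-\fp}_{(p)}\le Cn^{-\frac{2r-pr+p-1}{p(1+\beta-2\beta r)}},\qquad1\le p\le2 .
\]
For each $\mathfrak q\in[1,\infty)$, the same bounds hold for the $L^{\mathfrak q}(\rho^n)$ norms of the left-hand sides, with $C$ depending also on $\mathfrak q$.

In Case IV without \eqref{eq:super}, the choice $\la=n^{-\gamma}\log^3n$ gives $\norm{\fz-\fp}_1\le C\la^{r/(1-r)}$ in the same two senses.
\end{corollary}

\begin{proof}
The bounds in probability follow from Theorem~\ref{thm:main} and \eqref{eq:interp}. For the last statement, note that $\la=\underline\la\ge\la_*$ there, so $V_n(\la)\le\la^{1/(1-r)}$. By \eqref{eq:crude}, every moment of each error grows at most polynomially in $n$. By the Cauchy--Schwarz inequality, the contribution of the exceptional event to the moments is therefore smaller than any power of $n$.
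\end{proof}

The values $\beta=b$ and $\beta=b/(1+b)$ give the two rates announced in the introduction.

We now remove the dependence of $\la$ on $r$ by Lepskii's method \cite{Lepskii}. Let $\Lambda:=\{2^{-k}:k\ge0\}\cap[\underline\la,1]$ and $U(\la):=2C_0V_n(\la)/\la$. Define
\[
\hat\la:=\max\big\{\la\in\Lambda:\ \norm{\fz-f_{\mathbf z,\la'}}_1\le2U(\la')\text{ for all }\la'\in\Lambda\text{ with }\la'\le\la\big\}.
\]
Neither this rule nor the set $\FF$ involves $r$ or $R$.

\begin{corollary}[Adaptive parameter choice]\label{cor:adaptive}
In Cases I--III, and in Case IV under \eqref{eq:super}, we have $\norm{f_{\mathbf z,\hat\la}-\fp}_1\le Cn^{-r/(1+\beta-2\beta r)}$ for large $n$, with probability at least $1-e^{-n^c}$ and in every $L^{\mathfrak q}(\rho^n)$, uniformly over $\PP$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} at the $O(\log n)$ points of $\Lambda$. Let $\bar\la$ be the largest of them with $(R\la)^{1/(1-r)}\le V_n(\la)$. For large $n$ it exists, and $\bar\la\asymp\la_*$. For $\la'\le\bar\la$ in $\Lambda$ we have $D(f_{\mathbf z,\la'})\le U(\la')$. As $U$ is decreasing, $\hat\la\ge\bar\la$. Hence $D(f_{\mathbf z,\hat\la})\le3U(\bar\la)\le C\omega_n^r$. The moment bounds follow from \eqref{eq:crude} as before.
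\end{proof}

\begin{remark}[The range $r\ge\frac12$]\label{rem:half}
Let $\fz$ be an exact minimizer over $\DD$ with $\la=4\kappa\Sigma L_A/\sqrt{\eta n}$, where $\eta\in(0,1)$ is fixed. Chebyshev's inequality for $\norm{\frac1n\sum_iK_{x_i}\varepsilon_i}_\HH$ shows that $2|Z(g_f)|\le\la D(f)/2$ for all $f$, with probability at least $1-\eta$. Then \eqref{eq:expand} gives $Q^2+\la D/2\le\la RP^{2r}$.

If $r=\frac12$, Corollary~\ref{cor:norms} with $\sqrt\tau=1/(4RL_A)$ yields $Q^2+\la D/4\le\sqrt2\la RQ$. So $D\le2R^2\la=O(n^{-1/2})$ with probability at least $1-\eta-o(1)$. If $r>\frac12$, then by \eqref{eq:Delta} the source condition also holds with exponent $\frac12$ and a constant depending on $\norm\fp_1$, so again $D=O(n^{-1/2})$. The inequality $D\le2R(\kappa L_AD)^{2r}$ then forces $D=0$ on the same event once $n$ is large enough.
\end{remark}

\section{Lower Convergence Rates and Optimality}\label{sec:lower}

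We first bound the error of arbitrary estimators from below, and then that of the undiscretized $\ell^1$ estimator. In this section $m$ denotes a power of two with $m\ge32$. We fix a maximal set $\CC_m\subset\{\pm1\}^m$ with pairwise Hamming distances at least $m/4$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most $2^me^{-m/8}$ points. This gives the Gilbert--Varshamov bound $|\CC_m|\ge e^{m/8}$.

\subsection{Lower Minimax Bounds}

We use the standard reduction to testing \cite[Chapter~2]{Tsybakov}, taking care that all test measures satisfy the source condition with the same constant.

\begin{lemma}\label{lem:fano}
Let $\beta\in(0,1)$ and $d_0>0$. Suppose that for every $m$ and every $d\in(0,d_0]$ there are $f^\sigma\in\DD$, $\sigma\in\CC_m$, such that, for $\sigma\ne\sigma'$ and $f\in\DD$,
\begin{gather}
\norm{f^\sigma}_1=d,\qquad\norm{f^\sigma-f^{\sigma'}}_1\ge d/2,\qquad\norm{A(f^\sigma)-A(f^{\sigma'})}_\mu\asymp d\,m^{-1/(2\beta)},\label{eq:pack1}\\
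\Delta(f,f^\sigma)\le Cm^{1/(2\beta)}\norm{A(f)-A(f^\sigma)}_\mu ,\label{eq:pack2}
\end{gather}
with constants independent of $m$ and $d$. Then, for large $n$, every estimator $\hat f$ satisfies
\begin{equation}\label{eq:lower}
\sup_{\rho\in\PP}\Prob\big(\norm{\hat f-\fp}_1\ge c\,\omega_n^r\big)\ge\tfrac12,\qquad
\sup_{\rho\in\PP}\Prob\big(\norm{A(\hat f)-A(\fp)}_\mu^2\ge c\,\omega_n\big)\ge\tfrac12 ,
\end{equation}
where in the second bound $\hat f$ takes values in $\DD$.
\end{lemma}

\begin{proof}
Choose $m$ with $n\omega_n\le m<2n\omega_n$, and let $d:=c_0\omega_n^r$ with $c_0$ small. Since $n\omega_n=\omega_n^{-\beta s}$, we have $m^{-1/\beta}\asymp\omega_n^s$. Let $\rho_\sigma$ have true solution $f^\sigma$ and noise $\nu\xi y_0$, where $y_0\in\YY$ is a unit vector and $\xi$ is standard normal and independent of $x$. By dominated convergence, Assumption~\ref{ass:noise} holds for some $\nu=\nu(M,\Sigma)>0$.

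A weighted geometric mean of \eqref{eq:Delta} and \eqref{eq:pack2} gives
\[
\Delta(f,f^\sigma)\le Cd^sm^{r/\beta}\norm{A(f)-A(f^\sigma)}_\mu^{2r}\le Cc_0^s\norm{A(f)-A(f^\sigma)}_\mu^{2r}.
\]
So $\rho_\sigma\in\PP$ if $c_0$ is small. For small $c_0$, the Kullback--Leibler divergences satisfy
\[
\mathcal K(\rho_\sigma^n,\rho_{\sigma'}^n)=\frac n{2\nu^2}\norm{A(f^\sigma)-A(f^{\sigma'})}_\mu^2\le Cc_0^2\,n\omega_n\le\frac m{32}.
\]
By Fano's inequality, every rule for identifying $\sigma$ errs, for some $\sigma$, with probability at least $1-(m/32+\log2)/(m/8)\ge\frac12$. We apply this to the rule that selects the $f^\sigma$ nearest to $\hat f$ in the relevant distance. The separations in \eqref{eq:pack1} then give \eqref{eq:lower}.
\end{proof}

\begin{theorem}[Minimax lower rates]\label{thm:lower}
Let $0<r<\frac12$ and $M,\Sigma,R>0$.
\begin{enumerate}[(i)]
\item Suppose that the eigenvalues of $T_\mu$ satisfy $t_j\asymp j^{-1/b}$. There is an operator $A:\ell^1\to\HH$, independent of $n$ and $r$, that satisfies Assumptions \ref{ass:lip} and~\ref{ass:bilip}(ii) and for which \eqref{eq:lower} holds with $\beta=b$.
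\item Let $A$ be any operator that satisfies Assumptions \ref{ass:lip} and~\ref{ass:bilip} with $w_j\asymp j^{-a}$, and let $0$ be an interior point of $\DD$. Then \eqref{eq:lower} holds with $\beta=1/(1+2a)$. Moreover, for $1\le p\le2$, large $n$ and every estimator,
\[
\sup_{\rho\in\PP}\Prob\big(\norm{\hat f-\fp}_{(p)}\ge c\,\omega_n^{(2r-pr+p-1)/p}\big)\ge\tfrac12 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\phi_j$ be eigenvectors of $T_\mu$ for the $t_j$, orthonormal in $\HH$. They are orthogonal in $L^2(\mu)$, and $\norm{\phi_j}_\mu^2=t_j$. For $\sigma\in\CC_m$ put
\[
\chi_\sigma:=m^{-1/2}\sum_{i=1}^m\sigma_i\,\phi_{3(m+i)+2}.
\]
These are unit vectors of $\HH$. They are orthogonal for different $m$, and $\inner{\chi_\sigma,\chi_{\sigma'}}_\HH\le\frac12$ for distinct $\sigma,\sigma'\in\CC_m$. Assign distinct indices $j(\sigma)\ge m$ to all pairs $(m,\sigma)$, and define
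\[
A(f):=\sum_jf_j\phi_{3j}+\sum_m\sum_{\sigma\in\CC_m}(f_{j(\sigma)})_+\,(\phi_{3m+1}+\chi_\sigma).
\]
This map is Lipschitz with $L_A=1+\sqrt2$. The two sums are orthogonal in $L^2(\mu)$. So $A$ satisfies Assumption~\ref{ass:bilip}(ii) with $w_j^2=t_{3j}$, and in particular it is injective.

Let $f^\sigma:=d\,e_{j(\sigma)}$. For distinct $\sigma,\sigma'\in\CC_m$,
\[
\norm{A(f^\sigma)-A(f^{\sigma'})}_\mu^2=d^2\big(t_{3j(\sigma)}+t_{3j(\sigma')}+\norm{\chi_\sigma-\chi_{\sigma'}}_\mu^2\big)\asymp d^2m^{-1/b},
\]
so \eqref{eq:pack1} holds. To prove \eqref{eq:pack2}, let $\psi:=2\chi_\sigma-\phi_{3m+1}$. Then
\[
\inner{\psi,A(f)}_\HH=\sum_{\sigma'\in\CC_m}(f_{j(\sigma')})_+\big(2\inner{\chi_\sigma,\chi_{\sigma'}}_\HH-1\big)\le(f_{j(\sigma)})_+,\qquad\inner{\psi,A(f^\sigma)}_\HH=d .
\]
The vector $\psi$ has norm $\sqrt5$ and lies in the span of $\phi_1,\dots,\phi_{6m+2}$. Hence $|\inner{\psi,g}_\HH|\le Cm^{1/(2b)}\norm g_\mu$ for all $g\in\HH$, and
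\[
\Delta(f,f^\sigma)=2\big(d-(f_{j(\sigma)})_+\big)_+\le2\,|\inner{\psi,A(f^\sigma)-A(f)}_\HH|\le Cm^{1/(2b)}\norm{A(f)-A(f^\sigma)}_\mu .
\]
Lemma~\ref{lem:fano} now applies.

\medskip
(ii) Let $f^\sigma:=\frac dm\sum_{i=1}^m\sigma_ie_{m+i}$, which lies in $\DD$ for small $d$. For $\sigma\ne\sigma'$, we have $\norm{f^\sigma-f^{\sigma'}}_1\ge d/2$ and
\begin{equation}\label{eq:sep}
\norm{f^\sigma-f^{\sigma'}}_{(p)}^p\asymp m\cdot m^{-a(2p-2)}(d/m)^p=d^pm^{-(p-1)/\beta}.
\end{equation}
The case $p=2$ and Assumption~\ref{ass:bilip} give \eqref{eq:pack1}. By \eqref{eq:Delta} and the Cauchy--Schwarz inequality, $\Delta(f,f^\sigma)\le2\sqrt m\,w_{2m}^{-1}\norm{f-f^\sigma}_w$. This gives \eqref{eq:pack2}, since $a+\frac12=\frac1{2\beta}$. For the $m$ and $d$ chosen in Lemma~\ref{lem:fano}, the right-hand side of \eqref{eq:sep} is of order $\omega_n^{2r-pr+p-1}$. The same testing argument therefore proves the last claim.
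\end{proof}

\subsection{A Lower Bound for the Undiscretized Estimator}

We now show that the term $n^{-\gamma}$ in Case IV cannot be removed. The operator below can fit the noise at rarely visited design points. Preventing this requires a value of $\la$ so large that a true coefficient is set to zero.

\begin{theorem}\label{thm:failure}
Let $0<b<1$ and $\gamma=\frac{2+b-2b^2}{2(1+b-b^2)}$. There are $\HH$, $\mu$ and $A:\ell^1\to\HH$ that satisfy Assumptions \ref{ass:kernel}--\ref{ass:lip} and~\ref{ass:bilip}, with $w_j\asymp j^{-1/(2b)}$, and have the following property. For all $0<r<\frac12$, all $M,\Sigma,R>0$ and large $n$, there is $\rho\in\PP$ such that, with probability at least $\frac12$,
\[
\inf_{\la>0}\ \inf_{\hat f\in\operatorname{argmin}_{\ell^1}J_\la}\norm{\hat f-\fp}_1\ge c\Big(\frac{n^{-\gamma}}{\sqrt{\log n}}\Big)^{\frac r{1-r}} .
\]
Minimizers exist for every $\la>0$.
\end{theorem}

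\begin{proof}
{\bf The operator.}
Let $\XX=\NN$, $\YY=\RR^2$ and $\HH=\ell^2(\NN;\RR^2)$. Let $\mu$ have masses $\mu_x$ proportional to $x^{-1/b}$, and put $w_j^2:=\mu_j$. The eigenvalues of $T_\mu$ are the $\mu_x$, each taken twice, so Assumptions \ref{ass:kernel} and~\ref{ass:decay} hold.

For each power of two $m$ with $q:=\lfloor m/(32\log m)\rfloor\ge1$, let $I_m$ be the set of the $m$ even integers in $(2m,4m]$, and let $X_m:=\NN\cap(m^{1+b},2m^{1+b}]$. The $I_m$ are pairwise disjoint, and so are the $X_m$. Consider the sequences supported in $X_m$ that have exactly $q$ nonzero entries, each equal to $\pm q^{-1/2}$. There are at most $(2|X_m|)^q\le m^{4q}\le|\CC_m|$ of them. List all of them, with repetitions, as $\psi_\sigma$, $\sigma\in\CC_m$. For $z\in\RR^{I_m}\cong\RR^m$ and $f\in\ell^1$, define
\[
B_m(z):=\sum_{\sigma\in\CC_m}\big(\tfrac14-\norm{z-\sigma/m}_1\big)_+\psi_\sigma,\qquad
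A(f)(x):=\Big(f_x,\ \sum_mB_m(f|_{I_m})_x\Big).
\]

The centres $\sigma/m$ have $\ell^1$ norm one and mutual distances at least $\frac12$. So at most one term of $B_m(z)$ is nonzero, and $B_m(z)=0$ when $\norm z_1\le\frac34$. Also $\norm{B_m(z)-B_m(z')}_2\le\norm{z-z'}_1$. This is clear unless $z$ and $z'$ activate different terms $\sigma$ and $\sigma'$. In that case the left-hand side is at most $\frac12-\norm{z-\sigma/m}_1-\norm{z'-\sigma'/m}_1\le\norm{z-z'}_1$. Thus Assumption~\ref{ass:lip} holds. Moreover,
\[
\norm{B_m(z)-B_m(z')}_\mu^2\le Cm^{-1-1/b}\norm{z-z'}_1^2\le Cm^{-1/b}\norm{z-z'}_2^2\le C\sum_{j\in I_m}w_j^2(z_j-z_j')^2 .
\]
Summing over $m$ gives Assumption~\ref{ass:bilip}(i). The first component of $A$ gives part (ii).

\medskip\noindent{\bf The distribution.}
Given $n$, fix $m\asymp n^{b/(1+b-b^2)}$. Let the noise be $(0,\pm\nu)$, with a uniform sign independent of $x$, and with $\nu>0$ small enough for Assumption~\ref{ass:noise}. Put
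\[
\la_0:=\frac{\nu\sqrt q}{4n}\asymp\frac{n^{-\gamma}}{\sqrt{\log n}} .
\]
Choose an odd $j$ with $\mu_j\asymp\la_0^{s/(1-r)}$, and let $\fp:=d\,e_j$ with $d:=c_0\la_0^{r/(1-r)}$. By \eqref{eq:Delta},
\[
\Delta(f,\fp)\le2\min\{d,P(f)/w_j\}\le2d^s\mu_j^{-r}P(f)^{2r}\le Cc_0^sP(f)^{2r}.
\]
Also $\mu_jd\le Cc_0\la_0$. We fix $c_0$ so small that $\rho\in\PP$ and $8\mu_jd\le\la_0$.

\medskip\noindent{\bf The design event.}
Let $\hat\mu$ be the empirical measure of the $x_i$. For large $n$, the following hold together with probability at least $\frac12$:
\begin{enumerate}[(a)]
\item at least $q$ points of $X_m$ occur exactly once in the sample;
\item $\hat\mu(I_m)\le m^2/n$;
\item $\hat\mu_j\le4\mu_j$.
\end{enumerate}
Indeed, $n\asymp m^{1/b+1-b}$, so $n\mu_x\asymp m^{-b}$ for $x\in X_m$. The number of sample points in $X_m$ is thus binomial with mean of order $m$, while the expected number of coinciding pairs among them is $O(m^{1-b})$. As $q=o(m)$, the probability of (a) tends to one. Since $n\mu(I_m)/m^2\asymp m^{-b}$, Markov's inequality gives the same for (b). It also shows that (c) has probability at least $\frac34$.

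\medskip\noindent{\bf The minimizers.}
Up to a constant, $J_\la$ is a sum of continuous coercive functions of disjoint groups of variables, namely the blocks $I_{m'}$ and the remaining single coordinates. All but finitely many of these functions consist of the penalty alone. So minimizers exist, and each minimizer $\hat f$ minimizes every one of these functions. Assume (a)--(c).

Let $\la>\la_0$. The coordinate $\hat f_j$ minimizes $\hat\mu_j(z-d)^2+\la|z|$. Since $2\hat\mu_jd\le\la_0<\la$, we get $\hat f_j=0$. The error is therefore at least $d$.

Let $\la\le\la_0$. The block $\hat f|_{I_m}$ minimizes
\[
\Phi(z):=\sum_{k\in I_m}\hat\mu_kz_k^2+\norm{B_m(z)}_n^2-\frac2n\sum_{i=1}^n\varepsilon_i^{(2)}B_m(z)_{x_i}+\la\norm z_1 ,
\]
where $\varepsilon_i^{(2)}$ is the second component of the noise. We have $\Phi(z)\ge0$ when $\norm z_1\le\frac34$. By (a), some $\psi_\sigma$ is supported on points that occur once and has the sign of the noise at each of them. For this $\sigma$, (b) gives
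\[
\Phi(\sigma/m)\le\frac1n+\frac1{16n}-\frac{\nu\sqrt q}{2n}+\la\le\frac2n-\la_0<0
\]
for large $n$. Hence $\norm{\hat f|_{I_m}}_1>\frac34$. As $\fp$ vanishes on $I_m$, the error exceeds $\frac34\ge d$.
\end{proof}

\subsection{Optimality of Convergence Rates}

A lower bound that holds with probability $\frac12$ also holds, up to a constant, in every moment. Corollary~\ref{cor:rates} and Theorems \ref{thm:lower} and~\ref{thm:failure} therefore give the following.

\begin{corollary}[Minimax optimality]\label{cor:opt}
Let $0<r<\frac12$, $0<b<1$, $\mathfrak q\in[1,\infty)$, and
\[
\mathcal R_n:=\inf_{\hat f}\sup_{\rho\in\PP}\big(\EE\norm{\hat f-\fp}_1^{\mathfrak q}\big)^{1/\mathfrak q}.
\]
\begin{enumerate}[(i)]
\item We always have $\mathcal R_n=O(n^{-r/(1+b-2br)})$, and the $\ell^1$ estimator on $\DD$ attains this bound. For some operators this is the exact order of $\mathcal R_n$.
\item Under Assumption~\ref{ass:bilip}, $\mathcal R_n=O(n^{-r(1+b)/(1+2b-2br)})$, and the discretized $\ell^1$ estimator attains this bound. This is the exact order whenever $w_j\asymp j^{-1/(2b)}$ and $0$ is an interior point of $\DD$.
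\item The $\ell^1$ estimator on $\DD$ attains the bound in (ii) if $A$ is linear or $r>r_c(b)$. If $r<r_c(b)$, there is an operator as in (ii) for which the minimizers of $J_\la$ miss this bound by a power of $n$, however $\la$ is chosen.
\end{enumerate}
\end{corollary}

\begin{remark}[The lower bound in \cite{ABHR}]\label{rem:gap}
Corollary~\ref{cor:opt} contradicts \cite[Theorem~5.4 and Corollary~5.8]{ABHR}. The test vectors in the proof of \cite[Theorem~5.3]{ABHR} have $\ell_\epsilon$ nonzero entries, and their quasi-norm in the approximation space $k_t$ is of order $\varrho\,\ell_\epsilon^{1/t}$. This is finite, but it is unbounded as $\epsilon\to0$. The constant in the resulting source condition depends on that quasi-norm, so the argument does not place the test measures in one fixed class $\PP$.
\end{remark}

\section{Examples}\label{sec:examples}

\paragraph{Direct Learning Through a Synthesis Operator.}
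Let $A(f)=\sum_jf_j\phi_j$ on $\DD=\ell^1$, where the $\phi_j$ are orthonormal eigenvectors of $T_\mu$ with eigenvalues $t_j\asymp j^{-1/b}$. Then $\norm{A(f)}_\HH\le\norm f_1$ and $\norm{A(f)}_\mu=\norm f_w$ with $w_j^2=t_j$. This is Case II. The minimax rate is exactly $n^{-r(1+b)/(1+2b-2br)}$, and the undiscretized estimator attains it.

\medskip
In the next two examples we take the parameter values from \cite[Section~6]{ABHR}. The conclusions hold whenever the assumptions are satisfied with these values; we do not verify them again.

\paragraph{Identification of a Reaction Coefficient.}
In space dimension $k\le3$, one has $b=k/4$ and, for a wavelet basis, Assumption~\ref{ass:bilip}. The rate becomes $n^{-r(4+k)/(4+2k-2kr)}$. No discretization is needed for $k\le2$, or for $k=3$ and $r>r_c(3/4)=3/55$. For $k=2$ and $r=\frac14$, the exponent improves from $2/11$ to $3/14$.

\paragraph{Filtered Radon Transform.}
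For the boxcar filter and cartoon-like images, the values are $b=\frac23$ and $r=\frac14$. Case I gives $n^{-3/16}$ in place of $n^{-1/6}$.

\section{Discussion}\label{sec:discussion}

\paragraph{Role of the effective dimension.}
Both optimal rates have the form $n^{-r/(1+\beta-2\beta r)}$. Under Assumption~\ref{ass:bilip}, the exponent $\beta$ is determined by the weights. The effective dimension then enters only through the decay that it forces on the weights and through the threshold \eqref{eq:super}.

\paragraph{Remaining questions.}
The operator in Theorem~\ref{thm:lower}(i) is nonlinear, and we have not determined the worst case among linear operators without Assumption~\ref{ass:bilip}. For $r\le r_c(b)$, the bounds for the undiscretized estimator differ by a power of $\log n$. The adaptive rule needs $\beta$ and the constant $C_0$, and in Case IV also $b$. Finally, we treat the interpolation norms only for $1\le p\le2$, where \eqref{eq:interp} is available.

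\appendix
\section{Probabilistic Upper Bounds}

\begin{lemma}\label{lem:bernstein}
Let $Y_1,\dots,Y_n$ be i.i.d.\ positive operators on $\HH$ with $\norm{Y_i}\le U$, $\norm{\EE Y_1}\le1$ and $\tr\EE Y_1\le k$. Then
\[
\Prob\Big(\Big\|\frac1n\sum_iY_i-\EE Y_1\Big\|>\frac12\Big)\le8(k+1)e^{-n/(10U)}.
\]
\end{lemma}

\begin{proof}
We use Minsker's inequality \cite{Minsker} in the form of \cite[Theorem~7.7.1]{Tropp}. If $X_i$ are independent centred symmetric matrices with $\norm{X_i}\le U$ and $\sum_i\EE X_i^2\preceq V$, then
\[
\Prob\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le8\,\frac{\tr V}{\norm V}\exp\Big(-\frac{t^2/2}{\norm V+Ut/3}\Big)\qquad\text{for }t\ge\norm V^{1/2}+U/3 .
\]
The lemma is trivial if $n\le10U$. Otherwise, compress the $Y_i$ to a finite-dimensional subspace, which preserves the hypotheses, and put $X_i:=Y_i-\EE Y_1$. Then $\norm{X_i}\le U$ and $\sum_i\EE X_i^2\preceq nU\,\EE Y_1$. Raising the top eigenvalue of $\EE Y_1$ to one gives an admissible $V$ with $\norm V=nU$ and $\tr V\le nU(k+1)$. Take $t=n/2$, and let the subspaces increase to $\HH$.
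\end{proof}

\begin{corollary}\label{cor:norms}
Let $\tau>0$. With probability at least $1-8(\mathcal N(\tau)+1)e^{-n\tau/(10\kappa^2)}$, all $g\in\HH$ satisfy
\[
\norm g_\mu^2\le2\norm g_n^2+\tau\norm g_\HH^2,\qquad\norm g_n^2\le\tfrac32\norm g_\mu^2+\tfrac\tau2\norm g_\HH^2 .
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:bernstein} to $Y_i=(T_\mu+\tau)^{-1/2}K_{x_i}K_{x_i}^*(T_\mu+\tau)^{-1/2}$ with $U=\kappa^2/\tau$. It gives $|\norm g_n^2-\norm g_\mu^2|\le\frac12(\norm g_\mu^2+\tau\norm g_\HH^2)$.
\end{proof}

In part (ii) below, the term containing $v$ carries the factor $\sqrt{\log|G|}$, where Bernstein's inequality would give $\log|G|$. This is what produces the sharp exponent $\gamma$.

\begin{proposition}\label{prop:max}
Let $G\subset\HH$ be a deterministic set on which $\norm g_\mu\le u$ and $\norm g_\HH\le v$, and let $Z_G:=\sup_{g\in G}|Z(g)|$.
\begin{enumerate}[(i)]
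\item $\EE Z_G\le Cn^{-1/2}u^{1-b}v^b$.
\item If $G$ is finite, then $\displaystyle\EE Z_G\le C\sqrt{\frac{\log(2|G|)}n}\Big(u+\frac{v\log^2n}{\sqrt n}\Big)$.
\item For $t>0$, $\displaystyle\Prob(Z_G\ge2\,\EE Z_G+t)\le\exp\Big(-\frac{cnt^2}{u^2}\Big)+3\exp\Big(-\frac{cnt}{v\log n}\Big)$.
\end{enumerate}
The constants depend only on $M$, $\Sigma$, $\kappa$, $b$ and $C_b$.
\end{proposition}

\begin{proof}
For $\tau>0$, let $\xi_i:=(T_\mu+\tau)^{-1/2}K_{x_i}\varepsilon_i$. These vectors are i.i.d.\ and centred, and for $g\in G$,
\[
\inner{\varepsilon_i,g(x_i)}_\YY=\inner{\xi_i,(T_\mu+\tau)^{1/2}g}_\HH,\qquad\norm{(T_\mu+\tau)^{1/2}g}_\HH^2\le u^2+\tau v^2 .
\]
Since $\EE\inner{\varepsilon,g(x)}_\YY^2\le\Sigma^2\norm g_\mu^2$ for all $g\in\HH$, we have $\EE\,\xi_i\otimes\xi_i\preceq\Sigma^2(T_\mu+\tau)^{-1}T_\mu$.

\medskip
(i) Taking traces gives $\EE\norm{\frac1n\sum_i\xi_i}_\HH^2\le\Sigma^2\mathcal N(\tau)/n$. Hence $(\EE Z_G)^2\le\Sigma^2C_b\tau^{-b}(u^2+\tau v^2)/n$. Choose $\tau=u^2/v^2$.

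\medskip
(ii) Choose $\tau=n^{-1}\log^4n$, and let $\Gamma:=\norm{\frac1n\sum_i\xi_i\otimes\xi_i}$. On $G$ we have $\frac1n\sum_i\inner{\varepsilon_i,g(x_i)}_\YY^2\le\Gamma(u^2+\tau v^2)$. Symmetrization, followed by the sub-Gaussian maximal inequality for Rademacher sums conditionally on the data, gives
\[
\EE Z_G\le2\sqrt{2\log(2|G|)/n}\,\sqrt{(u^2+\tau v^2)\,\EE\Gamma}.
\]
It remains to show that $\EE\Gamma\le C$. Let $E_i:=\{\norm{\varepsilon_i}_\YY\le4M\log n\}$. Lemma~\ref{lem:bernstein} applies to $Y_i:=\Sigma^{-2}\mathbf 1_{E_i}\,\xi_i\otimes\xi_i$ with $U=Cn/\log^2n$ and $k=\mathcal N(\tau)\le Cn$. Hence
\[
\EE\Big\|\frac1n\sum_iY_i\Big\|\le\frac32+Cn^2e^{-c\log^2n}\le C .
\]
The omitted terms contribute at most $\kappa^2\tau^{-1}\EE[\norm{\varepsilon_1}_\YY^2\mathbf 1_{E_1^c}]$ to $\EE\Gamma$. Since $\Prob(E_1^c)\le Cn^{-4}$, the Cauchy--Schwarz inequality bounds this by $C/n$.

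\medskip
(iii) We use Adamczak's inequality \cite[Theorem~4]{Adamczak}. Let $z_i$ be independent, let $S=\sup_h|\sum_ih(z_i)|$ over a countable class of centred functions, and put $\varsigma^2=\sup_h\sum_i\EE h(z_i)^2$ and $H=\norm{\max_i\sup_h|h(z_i)|}_{\psi_1}$, where $\norm\cdot_{\psi_1}$ is the sub-exponential Orlicz norm. Then, with an absolute constant $C$,
\[
\Prob(S\ge2\,\EE S+t)\le e^{-t^2/(4\varsigma^2)}+3e^{-t/(CH)}.
\]
Apply this to the functions $\inner{\varepsilon,g(x)}_\YY$, with $g$ in a countable dense subset of $G$, and with $nt$ in place of $t$. Here $\varsigma^2\le n\Sigma^2u^2$ and $H\le\kappa v\,\norm{\max_i\norm{\varepsilon_i}_\YY}_{\psi_1}\le Cv\log n$.
\end{proof}

\end{document}
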